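# Algebraic Multilevel Preconditioning Methods: A Short Proof of Spectral Equivalence

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the $\nu$-fold $V$-cycle preconditioners of Axelsson and Vassilevski for symmetric positive definite problems on nested finite element spaces. The coarsest system and the systems for the new nodes are solved exactly, and $\gamma<1$ bounds the constant in the strengthened C.-B.-S. inequality on every level. Their main theorem states that a suitable Chebyshev polynomial of any degree $\nu>(1-\gamma^2)^{-1/2}$ gives a relative condition number bounded independently of the number of levels. We prove this theorem, with the same constants, without propagating a bound from level to level. Instead we select the least favourable eigenvalue from all levels at once and compare it with itself. The same argument treats both versions of the method and every polynomial $P$ with $P(0)=1$, $0\le P<1$ on $(0,1]$ and $(1-\gamma^2)|P'(0)|>1$.

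*Subject Classifications:* AMS(MOS): 65F10, 65N30, 65N55.

## 1 Introduction

The number of preconditioned conjugate gradient steps needed for an elliptic finite element problem stays bounded under mesh refinement if the preconditioner is spectrally equivalent to the stiffness matrix. For two levels, such preconditioners are obtained from the strengthened Cauchy-Bunyakowski-Schwarz (C.-B.-S.) inequality alone, see Bank and Dupont [5] and Axelsson and Gustafsson [2]. For many levels, the hierarchical basis method of Yserentant [11] loses logarithmic factors in the plane.

Axelsson and Vassilevski [3] avoided such a loss by approximating each Schur complement with the help of a matrix polynomial of degree $\nu$. They showed that $\nu>(1-\gamma^2)^{-1/2}$ suffices for a properly scaled Chebyshev polynomial, where $\gamma$ is the C.-B.-S. constant, and they gave explicit bounds. Their proof derives a nonlinear recursion for the extreme eigenvalues, majorizes it, and studies the majorizing sequence for each polynomial in turn. It is carried out for version (i) of the method and then adapted to version (ii).

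The theory was extended to inexact pivot blocks in [4], and a simplified analysis was given by Kraus, Pillwein and Zikatanov [6]. The shortest earlier argument known to us is the one in Vassilevski [9, Sect. 5.6], which is also followed by Niu, He and Hu [8] and goes back to the treatment of the Chebyshev case in [3]. There one first selects an interval by solving a scalar inequality, and then shows by induction that it contains the spectrum on every level. Xu and Zhang [10] use a similar scheme for multigrid cycles. These later works allow more general methods than ours, but all the proofs we know pass a numerical bound from one level to the next.

Here this step is replaced by a cancellation. Write the polynomial as $P(t)=1-tQ(t)$. Among the eigenvalues of all the matrices to which $P$ is applied, choose one, $t_*$, for which $t_*Q(t_*)$ is least. This number controls the condition number on every level. The two-level estimate then shows that each of the eigenvalues is at least $(1-\gamma^2)t_*Q(t_*)$. This holds for $t_*$ itself, so

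$$(1-\gamma^2)\,Q(t_*)\le 1 .$$

If $(1-\gamma^2)Q(0)>1$, then $t_*$ cannot be close to zero, and spectral equivalence follows.

Thus we need no recursion for the bounds, no majorizing sequence and no invariant interval. For a single polynomial whose invariant interval is already known, the usual induction is also short. The gain is that nothing has to be found in advance, so that one argument covers all the polynomials and both versions, and the constants of [3] follow by substitution. The only induction left verifies that the preconditioner is well defined and dominates the stiffness matrix.

The construction and the bounds are those of [3], where the condition $(1-\gamma^2)Q(0)>1$ also occurs, as a condition for the recursion to have a fixed point. The two-level estimate is classical, and we include its proof. Estimating an extreme value in terms of itself is a familiar device in analysis, but we have not seen it applied to this theorem.

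In the second section we define the preconditioners. The third section contains the proof. In the fourth we give a closed form bound and recall the consequences for the computational work.

## 2 Definition of the $\nu$-Fold $V$-Cycle Preconditioners

Let $V_1\subset\dots\subset V_l$, $l\ge2$, be finite element spaces with nested sets of nodes. Let $a(\cdot,\cdot)$ be a symmetric positive definite bilinear form, put $\|v\|^2=a(v,v)$, and let $A^{(k)}$ be the stiffness matrix in the nodal basis of $V_k$. The nodal basis functions of $V_{k+1}$ at the new nodes span a space $W_k$, and $V_{k+1}=W_k\oplus V_k$. We assume that for some $\gamma$, $0<\gamma<1$, and all $k<l$,

$$|a(v,w)|\le\gamma\,\|v\|\,\|w\|,\qquad v\in V_k,\ w\in W_k, \tag{2.1}$$

and we put $\delta=1-\gamma^2$. For symmetric matrices, $B\le C$ means that $C-B$ is positive semidefinite.

Order the new nodes first, and denote the blocks of $A^{(k+1)}$ by $A_{ij}$. Then

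$$A^{(k+1)}=U^{\mathsf T}\begin{bmatrix}A_{11}&0\\0&S^{(k+1)}\end{bmatrix}U,\qquad U=\begin{bmatrix}I&A_{11}^{-1}A_{12}\\0&I\end{bmatrix}, \tag{2.2}$$

where $S^{(k+1)}=A_{22}-A_{21}A_{11}^{-1}A_{12}$. The following estimate is due to Axelsson and Gustafsson [2]. We derive it from the minimum property of Schur complements, cf. Axelsson [1].

**Lemma 2.1.** $\ \delta A^{(k)}\le S^{(k+1)}\le A^{(k)}$.

*Proof.* Let $v\in V_k$ have the nodal vector $x_2$. The functions in $V_{k+1}$ whose nodal vector has second block $x_2$ are exactly the functions $v+w$, $w\in W_k$. Minimizing the quadratic form (2.2) over the first block gives

$$x_2^{\mathsf T}S^{(k+1)}x_2=\min_{w\in W_k}\|v+w\|^2 .$$

The choice $w=0$ yields the upper bound. The lower bound follows from (2.1), since $\|v+w\|^2\ge\delta\|v\|^2+(\|w\|-\gamma\|v\|)^2$. □

To treat the two versions of [3] together, let

$$X^{(k)}=S^{(k+1)},\ \ \sigma=1\quad\text{in version (i)},\qquad X^{(k)}=A^{(k)},\ \ \sigma=\delta\quad\text{in version (ii)}.$$

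In either case Lemma 2.1 reads

$$\delta A^{(k)}\le\sigma X^{(k)}\le S^{(k+1)}\le X^{(k)}\le A^{(k)}. \tag{2.3}$$

Let $P$ be a polynomial of degree $\nu$ such that

$$P(0)=1,\qquad 0\le P(t)<1\quad\text{for }0<t\le1, \tag{2.4}$$

and define the polynomials $R$ and $Q$ by

$$R(t)=1-P(t)=tQ(t).$$

Thus $0<R\le1$ on $(0,1]$, and $Q(0)=-P'(0)$. The preconditioners are given by $M^{(1)}=A^{(1)}$ and, for $k=1,\dots,l-1$,

$$M^{(k+1)}=U^{\mathsf T}\begin{bmatrix}A_{11}&0\\0&\tilde A^{(k)}\end{bmatrix}U,\qquad (\tilde A^{(k)})^{-1}=Q\big((M^{(k)})^{-1}X^{(k)}\big)\,(M^{(k)})^{-1}. \tag{2.5}$$

These are the matrices defined by (2.3), (2.4) and (2.9) of [3]. We shall use the following polynomials from that paper, always with $\nu\ge2$.

*Example 2.1.* $P(t)=(1-t)^\nu$. In this case we put $\alpha=1$.

*Example 2.2.* For $0<\alpha<1$, and with $T_\nu$ the Chebyshev polynomial,

$$P(t)=\Big[T_\nu\Big(\frac{1+\alpha-2t}{1-\alpha}\Big)+1\Big]\Big/\Big[T_\nu\Big(\frac{1+\alpha}{1-\alpha}\Big)+1\Big].$$

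*Example 2.3.* The choices $(\nu,\alpha)=(3,\frac13)$ and $(5,\frac15)$ in Example 2.2 give

$$P(t)=(1-t)(1-2t)^2\qquad\text{and}\qquad P(t)=(1-t)(1-5t+5t^2)^2 .$$

Recall that $|T_\nu|\le1=T_\nu(1)$ on $[-1,1]$, and that $T_\nu$ is strictly increasing and strictly convex on $[1,\infty)$. Hence in all the examples

$$P\text{ is strictly decreasing and strictly convex on }[0,\alpha],\qquad 0\le P\le P(\alpha)\text{ on }[\alpha,1]. \tag{2.6}$$

In particular, (2.4) holds.

## 3 The Relative Condition Numbers of $M^{(k)}$ and $A^{(k)}$

Let $P$ be any polynomial satisfying (2.4).

**Lemma 3.1.** *The matrices (2.5) are well defined and symmetric, and $A^{(k)}\le M^{(k)}$. For $k<l$ the eigenvalues $t_j$ of $(M^{(k)})^{-1}X^{(k)}$ lie in $(0,1]$, and*

$$\big(\min_jR(t_j)\big)\,\tilde A^{(k)}\le X^{(k)}\le\tilde A^{(k)}. \tag{3.1}$$

*Proof.* Suppose that $A^{(k)}\le M^{(k)}$, as is the case for $k=1$. By (2.3), $X^{(k)}\le M^{(k)}$, so there is a nonsingular $C$ with

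$$C^{\mathsf T}M^{(k)}C=I,\qquad C^{\mathsf T}X^{(k)}C=\operatorname{diag}(t_j),\qquad 0<t_j\le1 .$$

Then $(M^{(k)})^{-1}=CC^{\mathsf T}$ and $(M^{(k)})^{-1}X^{(k)}=C\operatorname{diag}(t_j)C^{-1}$. The last matrix in (2.5) is therefore $C\operatorname{diag}(Q(t_j))C^{\mathsf T}$, that is,

$$C^{\mathsf T}\tilde A^{(k)}C=\operatorname{diag}\big(t_j/R(t_j)\big).$$

Since $0<R(t_j)\le1$, this proves (3.1). In particular $S^{(k+1)}\le\tilde A^{(k)}$, and comparison of (2.2) with (2.5) gives $A^{(k+1)}\le M^{(k+1)}$. □

Let $\lambda_k$ be the least number with $M^{(k)}\le\lambda_kA^{(k)}$. By Lemma 3.1 it bounds the relative condition number. The next lemma is the whole multilevel argument.

**Lemma 3.2.** *There is a point $t_*\in(0,1]$ such that*

$$\delta\,Q(t_*)\le1\qquad\text{and}\qquad\lambda_k\le\frac1{\sigma R(t_*)},\quad k=1,\dots,l .$$

*Proof.* Among the eigenvalues of all the matrices $(M^{(k)})^{-1}X^{(k)}$, $k<l$, let $t_*$ be one at which $R$ is least, and put $\mu=R(t_*)$. By (3.1) and (2.3),

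$$\sigma\mu\tilde A^{(k)}\le\sigma X^{(k)}\le S^{(k+1)},\qquad k<l .$$

As $\sigma\mu\le1$, comparison of (2.2) with (2.5), together with $M^{(1)}=A^{(1)}$, gives

$$\sigma\mu M^{(k)}\le A^{(k)},\qquad k=1,\dots,l,$$

which is the second assertion. Multiplying by $\delta/\sigma$ and using (2.3) again, we get $\delta\mu M^{(k)}\le X^{(k)}$ for $k<l$. Hence all the eigenvalues in question are at least $\delta\mu$. In particular

$$t_*\ge\delta\mu=\delta\,t_*Q(t_*),$$

and it remains to cancel $t_*$. □

**Theorem 3.1.** *Assume (2.1) and (2.4), and let $(1-\gamma^2)Q(0)>1$. Then in both versions, for all $k$,*

$$A^{(k)}\le M^{(k)}\le(\sigma\beta)^{-1}A^{(k)},\qquad\text{where}\quad\beta=\min\{R(t):0\le t\le1,\ \delta Q(t)\le1\}>0 .$$

*The number $\beta$ depends only on $P$ and $\gamma$.*

*Proof.* The set over which the minimum is taken is compact, contains $t_*$, and does not contain $0$. Since $R>0$ on $(0,1]$, we have $0<\beta\le R(t_*)$. □

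### Explicit Bounds

For the polynomials of Sect. 2 it suffices to evaluate $Q$ at one point.

**Lemma 3.3.** *Let $P$ be as in Example 2.1 or 2.2. Then $Q$ is strictly decreasing on $[0,\alpha]$. If $0<\tau\le\alpha$ and $\delta Q(\tau)\ge1$, then*

$$\lambda_k\le\frac1{\sigma\tau Q(\tau)}\qquad\text{for all }k.$$

*Proof.* The number $-Q(t)$ is the slope of the chord of $P$ over $[0,t]$, so the first claim follows from (2.6). Thus $\delta Q>1$ on $[0,\tau)$, and Lemma 3.2 forces $t_*\ge\tau$. By (2.6), $R(t_*)\ge R(\tau)=\tau Q(\tau)$. □

We can now read off the main theorem of [3]. With $\sigma=1$ the following is Theorem 3.1 of that paper, and with $\sigma=1-\gamma^2$ it is Theorem 3.3 a), b).

**Theorem 3.2.** *Assume (2.1), and let $\nu\ge2$. In both versions the following bounds hold for all $k$.*

a) *Let $P(t)=(1-t)^\nu$ and $\gamma^2<1-\nu^{-1}$. Then the equation $t=(1-\gamma^2)\,tQ(t)$ has exactly one root $\hat t$ in $(0,1)$, and*

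$$\lambda_k\le\frac{1-\gamma^2}{\sigma\,\hat t}.$$

b) *Let $P$ be as in Example 2.2, and put $\rho=\big((1-\sqrt\alpha)/(1+\sqrt\alpha)\big)^\nu$. If*

$$\gamma^2\le1-\alpha\Big(\frac{1+\rho}{1-\rho}\Big)^2, \tag{3.2}$$

*then*

$$\lambda_k\le\frac1\sigma\Big(\frac{1+\rho}{1-\rho}\Big)^2 .$$

*If $\gamma^2<1-\nu^{-2}$, then (3.2) holds for all sufficiently small $\alpha>0$.*

c) *Let $\gamma^2<1-\nu^{-2}$. Then there is a largest $\alpha\in(0,1)$ satisfying (3.2). It corresponds to the smallest root $\rho\in(0,1)$ of*

$$\frac{1+\rho}{1-\rho}\cdot\frac{1-\rho^{1/\nu}}{1+\rho^{1/\nu}}=(1-\gamma^2)^{1/2}, \tag{3.3}$$

*and for this $\alpha$ we have $\lambda_k\le(1-\gamma^2)/(\sigma\alpha)$. If $\nu=2$, it is*

$$\alpha=2(1-\gamma^2)^{1/2}-1=\frac{3-4\gamma^2}{2(1-\gamma^2)^{1/2}+1}.$$

*Proof.* a) On $[0,1]$ the function $\delta Q$ decreases strictly from $\delta\nu>1$ to $\delta<1$. Apply Lemma 3.3 at the point $\tau=\hat t$ where it equals $1$.

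b) Make the usual substitution $\alpha=\tanh^2\theta$, $\theta>0$. Then $\rho=e^{-2\nu\theta}$ and $(1+\alpha)/(1-\alpha)=\cosh2\theta$. Hence $P(\alpha)=2/(\cosh2\nu\theta+1)=\cosh^{-2}\nu\theta$, and

$$R(\alpha)=\tanh^2\nu\theta=\Big(\frac{1-\rho}{1+\rho}\Big)^2,\qquad Q(\alpha)=\Big(\frac{\tanh\nu\theta}{\tanh\theta}\Big)^2 .$$

So (3.2) says that $\delta Q(\alpha)\ge1$, and Lemma 3.3 applies with $\tau=\alpha$. The last statement holds because $Q(\alpha)\to\nu^2$ as $\theta\to0$.

c) The left side of (3.3) is $\tanh\theta/\tanh\nu\theta$, and (3.2) says that it is at most $\sqrt\delta$. It is continuous in $\theta$, with limits $1/\nu<\sqrt\delta$ at $0$ and $1>\sqrt\delta$ at $\infty$. So there is a largest admissible $\theta$, namely the largest one satisfying (3.3). There $\delta Q(\alpha)=1$, and the bound becomes $\delta/(\sigma\alpha)$. For $\nu=2$ the left side of (3.3) equals $(1+\alpha)/2$. □

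Condition (3.2) is condition (3.6) of [3], with the geometric sum in the latter evaluated. The remaining bounds of that paper, in its Theorems 3.2 and 3.3 c), are obtained in the same way.

**Theorem 3.3.** *Assume (2.1), and let $P$ be as in Example 2.3. For $\nu=3$,*

$$\lambda_k\le\frac{27}{25\,\sigma}\quad\text{if }\gamma^2\le\tfrac{16}{25},\qquad\quad\lambda_k\le\frac{\delta}{\sigma\,\big(1-\gamma/(2\sqrt\delta)\big)}\quad\text{if }\tfrac{16}{25}\le\gamma^2<\tfrac45 .$$

*For $\nu=5$, we have $\lambda_k\le125/(121\,\sigma)$ if $\gamma^2\le\frac{96}{121}$.*

*Proof.* Use Lemma 3.3. For $\nu=3$ we have $Q(t)=1+4(1-t)^2$. In the first case take $\tau=\frac13$, where $Q=\frac{25}9$. In the second take $\tau=1-\gamma/(2\sqrt\delta)\in(0,\frac13]$, where $\delta Q=1$. For $\nu=5$ take $\tau=\frac15$, where $Q=\frac{121}{25}$. □

*Remark 3.1.* Two statements in [3] need a small correction. The equality sign for $\lambda_k$ in its Theorem 3.1 b) is to be read as an upper bound. Also, the constant for $\nu=5$ is printed there as $1+\frac4{125}=1.032$, whereas the derivation gives $(1-\frac4{125})^{-1}=\frac{125}{121}\approx1.033$.

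Neither statement can be deduced from (2.1) as printed. Indeed, if $V_1$ and $W_1$ are lines whose angle has cosine $\gamma$, then $\lambda_2=1/R(\delta)$ in version (i). This varies with $\gamma$ when $\alpha$ is fixed. For the quintic it equals $\frac{125}{121}$ when $\delta=(3+2\cos\frac\pi5)/5$, that is, $\gamma^2\approx0.076$.

## 4 Applications and Concluding Remarks

The parameter of the Chebyshev polynomial can be chosen without solving (3.3). Let $\gamma^2<1-\nu^{-2}$, and take

$$\alpha=1-\frac{\nu^2\gamma^2}{\nu^2-1}\in(0,1).$$

From $\sinh\nu\theta\ge\nu\sinh\theta$ we get $\alpha\coth^2\nu\theta\le\alpha+(1-\alpha)/\nu^2=\delta$. Hence (3.2) holds, and

$$\lambda_k\le\frac{\delta}{\sigma\alpha}=\frac1\sigma\Big(1+\frac{\gamma^2}{\nu^2(1-\gamma^2)-1}\Big).$$

This is in general weaker than the bound of Theorem 3.2 c), but it displays the threshold $\nu>(1-\gamma^2)^{-1/2}$ directly.

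Consider piecewise linear elements for $-\nabla\cdot(c\nabla u)=f$ on a plane polygon. Let the scalar coefficient $c>0$ be constant on each coarsest triangle, and let each refinement divide every triangle into four congruent ones. By Maitre and Musy [7], (2.1) then holds with some $\gamma^2<\frac34$, and with $\gamma^2=\frac12$ for right isosceles triangles. Theorem 3.2 therefore applies already with $\nu=2$. For $\gamma^2=\frac12$, part c) gives $\lambda_k\le\frac12(\sqrt2+1)$ in version (i).

The work is counted as in [3]. Let $n_k=\dim V_k$, and let $w_k$ be the cost of one solution with $M^{(k)}$. Assume that the coarsest mesh is fixed, that $n_k=O(4^{k-l}n_l)$, and that products with $A^{(k)}$ and solutions with its block $A_{11}$ cost $O(n_k)$ operations. Evaluating $Q$ in (2.5) by Horner's rule gives $w_k\le\nu w_{k-1}+O(n_k)$, and so $w_l=O(n_l)$ for $\nu\le3$. Under these assumptions Theorem 3.2 b), with $\nu=3$, yields a spectrally equivalent preconditioner of optimal cost whenever $\gamma^2<\frac89$.

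As in [3], the systems with $A_{11}$ have been solved exactly throughout. The approximate pivot blocks of [4] are not treated here.

## References

1. Axelsson, O.: Iterative solution methods. Cambridge: Cambridge University Press 1994
2. Axelsson, O., Gustafsson, I.: Preconditioning and two-level multigrid methods of arbitrary degree of approximation. Math. Comput. **40**, 219–242 (1983)
3. Axelsson, O., Vassilevski, P.S.: Algebraic multilevel preconditioning methods. I. Numer. Math. **56**, 157–177 (1989)
4. Axelsson, O., Vassilevski, P.S.: Algebraic multilevel preconditioning methods. II. SIAM J. Numer. Anal. **27**, 1569–1590 (1990)
5. Bank, R., Dupont, T.: Analysis of a two-level scheme for solving finite element equations. Report CNA-159, Center for Numerical Analysis, The University of Texas at Austin 1980
6. Kraus, J., Pillwein, V., Zikatanov, L.: Algebraic multilevel iteration methods and the best approximation to $1/x$ in the uniform norm. RICAM Report 2009-17, Linz 2009
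7. Maitre, J.F., Musy, F.: The contraction number of a class of two-level methods; an exact evaluation for some finite element subspaces and model problems. In: Hackbusch, W., Trottenberg, U. (eds.) Multigrid methods, pp. 535–544. LNM 960, Berlin Heidelberg New York: Springer 1982
8. Niu, C., He, Y., Hu, X.: Rejuvenating AMLI-cycle: from Chebyshev polynomials to momentum acceleration. arXiv:2006.16986 (earlier version: Niu, C., Hu, X.: Momentum accelerated multigrid methods, 2020)
9. Vassilevski, P.S.: Multilevel block factorization preconditioners. New York: Springer 2008
10. Xu, X., Zhang, C.-S.: A new analytical framework for the convergence of inexact two-grid methods. arXiv:2007.12754 (2020)
11. Yserentant, H.: On the multilevel splitting of finite element spaces. Numer. Math. **49**, 379–412 (1986)
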